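\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{The Fixed-Length Capacity of Symmetric PIR with\\
Byzantine Adversaries at Every Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider symmetric private information retrieval from $N$ replicated servers, any $T$ of which may collude, with an adversary that reads $E$ links and overwrites $B$ answers. Wang, Sun and Skoglund found the capacity $1-\frac{T+B}{N}$ when $E+B<N$ and the error probability vanishes. For one-round schemes with fixed-length answers, we find the capacity for every $E$ and every error probability $\epsilon\in[0,1)$. It is $1-\frac{T+B+s}{N}$, provided that this is positive and the servers share at least $\frac{T}{N-T-B-s}$ random symbols per message symbol, and it is zero otherwise. Here $s=0$ if $E+B<N$. Otherwise $s$ is the largest integer with $\ell s\le B$ and $(\ell-1)s\le E+B-N$, where $\ell=\lfloor 1/(1-\epsilon)\rfloor$. For vanishing error we also find the capacity without database-privacy, which answers a question of the same authors.
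\end{abstract}

\section{Introduction}
In symmetric private information retrieval (SPIR), each of $N$ servers stores the same $K$ messages, and a user obtains one of them by sending one query to each server. Any $T$ servers together must learn nothing about which message is wanted, and the user must learn nothing about the other messages. The capacity is the largest possible ratio of message length to download length. We study this problem when a Byzantine adversary reads the queries and answers on $E$ of the links and overwrites $B$ of the answers. It is known that the capacity can rise if the adversary reads fewer links and the user accepts occasional errors. Our question is quantitative: what is the capacity as a function of the number of links read, $E$, and the tolerated error probability, $\epsilon$?

We first recall the known capacities, all of which assume that the servers share enough randomness. With no adversary, Sun and Jafar~\cite{SJsym} (for $T=1$) and Wang and Skoglund~\cite{WSlin} showed that
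\[
C=1-\frac{T}{N}.
\]
The two privacy constraints make any $T$ answers independent of the desired message, and this accounts for the loss. With an adversary and zero error, Wang and Skoglund~\cite{WSsec} obtained
\[
C=1-\frac{T+2B}{N},
\]
so each corrupted answer costs two, as in the Singleton bound. The work closest to ours is that of Wang, Sun and Skoglund~\cite{WSS}. They allow a vanishing error probability and obtain
\[
C=1-\frac{T+B}{N}\qquad\text{if } E+B<N,
\]
and the same value when low-rate secret channels are available. Each corrupted answer then costs only as much as an erasure. Their theorem does not cover $E+B\ge N$ in the absence of secret channels, or a fixed $\epsilon>0$. They also ask whether a similar result holds for PIR without database-privacy.

Other work on Byzantine PIR varies the model in different ways. Without database-privacy, capacities have been studied for zero error~\cite{BU}, for several rounds~\cite{YLK} and for coded storage~\cite{SZ}. The Byzantine servers of~\cite{NAU} also try to leak the dataset to the user. List-decodable PIR schemes are constructed in~\cite{Gol,KZWW}, where the cost is measured as a function of the database size. We know of no earlier capacity result for Byzantine SPIR at a fixed positive error probability.

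Our main result answers the question for one-round schemes with fixed-length answers. Put $\ell=\lfloor 1/(1-\epsilon)\rfloor$. If $E+B\ge N$, let $s$ be the largest integer with $\ell s\le B$ and $(\ell-1)s\le E+B-N$. If $E+B<N$, let $s=0$. Then
\[
C=1-\frac{T+B+s}{N}
\]
whenever this is positive and the servers share at least $\frac{T}{N-T-B-s}$ random symbols per message symbol. Otherwise $C=0$. This has three consequences.
\begin{enumerate}
\item The condition $E+B<N$ of~\cite{WSS} is sharp. Once $E+B\ge N$, the capacity equals the zero-error capacity for every $\epsilon<1/2$.
\item If $E+B<N$, a strong converse holds. Above the rate of~\cite{WSS}, or below its amount of common randomness, the error probability tends to one.
\item If $E+B\ge N$, $B\ge1$ and $N>T+B$, there is no strong converse. With enough common randomness, the capacity climbs to $1-\frac{T+B}{N}$ in steps located among $\epsilon=\frac12,\frac23,\frac34,\dots$.
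\end{enumerate}
The formula can be read as follows. To push the error above $\epsilon$, the adversary must present $\ell$ false messages that look as good as the true one. Each false message needs $s$ answers of its own, and the adversary must read every link that supports it. These two costs are the two inequalities that define $s$.

We also answer the question of~\cite{WSS} on PIR without database-privacy. In the same model we find its capacity for every $K$ when the error vanishes, and its limit as $K\to\infty$ for every fixed $\epsilon$.

The proofs use several earlier ideas. The masked linear queries and the padded message hashes come from~\cite{WSlin,WSS}. Pruning a list by hashing appears in~\cite{Lan,JLK}. Separate keys for separate links are used for multipath networks in~\cite{ZKB}, which finds a threshold like the one in item 1 when the sender has feedback. Our keys are chosen by the user. Our attack applies symmetrization~\cite{Hug,ZKB} to the splitting of coordinates behind the generalized Singleton bound~\cite{ST}. The encoding of the messages uses Behrend's convexity argument~\cite{Beh}. Constructions of that type were applied to list decoding in~\cite{GST}, and were combined with number fields for another coding problem in~\cite{Yek}. Studying lists through dual codewords is familiar from higher-order MDS codes~\cite{BGM}. The partition in Lemma~\ref{lem:guess} is a combinatorial form of an entropy inequality, in the spirit of~\cite{ANS}.

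{\it Notation: We write $[m:n]=\{m,\dots,n\}$, $x^+=\max\{x,0\}$ and $A_{\cI}=(A_n)_{n\in\cI}$. For a matrix $\bX$, $\bX_i$ is its $i$-th row and $\bX_{\cI}$ consists of the rows in $\cI$. The matrix $[\bX;\bY]$ has $\bX$ above $\bY$. Logarithms and entropies are to base $q$.}

\section{Problem Setup}
Fix a prime power $q$ and integers $K\ge2$, $1\le T\le N$ and $0\le B,E\le N$. Every server stores the messages $W_1,\dots,W_K$, which are independent and uniform on $\F_q^L$. The servers share a random variable $S$ with values in a finite set $\cS$, which the user does not know.

To retrieve $W_k$, the user sends a query $Q_n^{[k]}$ to Server $n$. The collection $\cQ$ of the queries for all $n$ and $k$ takes finitely many values, and $\cQ$, $W_{[1:K]}$ and $S$ are mutually independent. Server $n$ returns
\[
A_n^{[k]}=f_n(Q_n^{[k]},W_{[1:K]},S)\in\cA_n,
\]
where $\cA_n$ is a finite alphabet. The \emph{user-privacy} constraint is that for all $k,k'$ and all $\cT\subseteq[1:N]$ with $|\cT|\le T$,
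\begin{equation}\label{eq:up}
(Q_\cT^{[k]},A_\cT^{[k]},W_{[1:K]},S)\ \text{ and }\ (Q_\cT^{[k']},A_\cT^{[k']},W_{[1:K]},S)\ \text{ have the same law.}
\end{equation}
With $W_{\bar k}=(W_j)_{j\ne k}$, the \emph{database-privacy} constraint is that for all $k$,
\begin{equation}\label{eq:dp}
I(W_{\bar k};A_{[1:N]}^{[k]},\cQ)=0.
\end{equation}

The adversary knows the scheme and has private randomness and unlimited computing power. It reads $(Q_n^{[k]},A_n^{[k]})$ for $n$ in a set $\cE$ with $|\cE|\le E$. It replaces $A_n^{[k]}$ by a value of its choice for $n$ in a set $\cB$ with $|\cB|\le B$. The two sets may overlap. We distinguish two strengths.

\noindent{\bf Link adversary:} The sets $\cE$ and $\cB$ are fixed in advance, and the written values depend only on what was read and on the private randomness. This is the untouched server model of~\cite{WSS} without the condition $E+B<N$. By data processing, \eqref{eq:dp} then holds for the corrupted answers too.

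\noindent{\bf Informed adversary:} The adversary also knows $k$, $W_{[1:K]}$ and $S$. It chooses the links in $\cE$ one at a time, using what it has read so far, and then chooses $\cB$.\footnote{Such an adversary could forward undesired messages to the user. Database-privacy continues to mean \eqref{eq:dp}, a condition on what the servers send.}

The user estimates $W_k$ from $\cQ$, the received answers and private coins. Let $P_e$ be the supremum of the error probability over $k$ and over adversaries. The rate and the randomness ratio of the scheme are
\begin{equation}\label{eq:rate}
\frac{L}{\Delta}\quad\text{and}\quad\frac{\log|\cS|}{L},\qquad\text{where }\Delta=\sum_{n=1}^N\log|\cA_n|.
\end{equation}
Let $\epsilon\in[0,1)$ and $\rho\ge0$. A rate $R$ is achievable if some sequence of schemes with $L\to\infty$ satisfies $\liminf L/\Delta\ge R$, $\limsup(\log|\cS|)/L\le\rho$ and $\limsup P_e\le\epsilon$. The capacity $C(\epsilon,\rho)$ is the supremum of the achievable rates, or $0$ if there are none. We define $C_{\rm PIR}(\epsilon,\rho)$ in the same way without \eqref{eq:dp}.

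The vanishing-error problem of~\cite{WSS} is the case $\epsilon=0$. That paper uses $H(A_n^{[k]})$ and $H(S)$ in place of $\log|\cA_n|$ and $\log|\cS|$, and our results for $\epsilon=0$ hold under both conventions. For $\epsilon>0$ we use only the fixed-length convention \eqref{eq:rate}, as is usual for strong converses.

\section{Main Result}
Put $\ell=\lfloor1/(1-\epsilon)\rfloor$, so that $\frac1{\ell+1}<1-\epsilon\le\frac1\ell$. Define
\[
s=\begin{cases}
0,& E+B<N,\\
B,& E+B\ge N,\ \ell=1,\\
\min\left\{\left\lfloor\frac B\ell\right\rfloor,\left\lfloor\frac{E+B-N}{\ell-1}\right\rfloor\right\},& E+B\ge N,\ \ell\ge2,
\end{cases}
\qquad D=(N-B-s)^+ .
\]
Thus, for every integer $x\ge1$,
\begin{equation}\label{eq:s}
x\le s\quad\Longleftrightarrow\quad \ell x\le B\ \text{ and }\ (\ell-1)x\le E+B-N.
\end{equation}

\begin{theorem}\label{thm:main}
Let $K\ge2$, $1\le T\le N$, $0\le B,E\le N$ and $\epsilon\in[0,1)$. Against either adversary, the capacity of one-round SPIR with fixed-length answers is
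\[
C(\epsilon,\rho)=\begin{cases}
1-\dfrac{T+B+s}{N},&\text{if } N>T+B+s\ \text{ and }\ \rho\ge\dfrac{T}{N-T-B-s},\\[2mm]
0,&\text{otherwise.}
\end{cases}
\]
For $\epsilon=0$ the same holds when download and randomness are measured by entropy.
\end{theorem}

Table~\ref{tab} gives an example. The untouched server result of~\cite{WSS} is the top left entry at $\epsilon=0$.

\begin{table}[ht]
\centering
\caption{$N\cdot C(\epsilon,\rho)$ for $N=16$, $T=2$, $B=6$ and $\rho\ge1$}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccccccc}
$\epsilon$ & $[0,\frac12)$ & $[\frac12,\frac23)$ & $[\frac23,\frac34)$ & $[\frac34,\frac45)$ & $[\frac45,\frac56)$ & $[\frac56,\frac67)$ & $[\frac67,1)$\\ \hline
$E\le9$ &8&8&8&8&8&8&8\\
$E=10$ &2&8&8&8&8&8&8\\
$E=11$ &2&7&8&8&8&8&8\\
$E=12$ &2&6&7&8&8&8&8\\
$E=13$ &2&5&7&7&8&8&8\\
$E=14$ &2&5&6&7&7&8&8\\
$E\ge15$&2&5&6&7&7&7&8
\end{tabular}
\end{table}

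For the problem without database-privacy, put
\[
\eta=\frac2\ell\Big(1-\epsilon-\frac1{\ell+1}\Big)>0 .
\]

\begin{theorem}\label{thm:pir}
In the setting of Theorem~\ref{thm:main} without \eqref{eq:dp}, the following hold for every $\rho\ge0$ and either adversary.

(a) Let $\epsilon=0$, so that $D=N-B$ if $E+B<N$ and $D=(N-2B)^+$ otherwise. If $D=0$, the capacity is zero. If $D\ge1$, then
\[
C_{\rm PIR}(0,\rho)=\frac DN\left(1+\theta+\dots+\theta^{K-1}\right)^{-1},\qquad\theta=\min\{T/D,1\}.
\]
This also holds when download and randomness are measured by entropy.

(b) For every $\epsilon\in[0,1)$,
\[
\frac{(D-T)^+}{N}\le C_{\rm PIR}(\epsilon,\rho)\le\frac{(D-T)^+}{N}+\frac1{\eta K}.
\]
\end{theorem}

Section~\ref{sec:ach} proves achievability against the informed adversary. Section~\ref{sec:con} proves the converse against the link adversary.

\section{Achievability}\label{sec:ach}
The user will compute a list that contains $W_k$ and, with probability tending to one, has at most $\ell$ entries. It then outputs a random entry.

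\subsection{Example: $N=3$, $T=1$, $B=1$}
For these parameters and $\rho\ge1$, Theorem~\ref{thm:main} gives capacity $1/3$ if $E\le1$ or $\epsilon\ge1/2$, and $0$ otherwise. Represent two messages by $a,b\in\F_p$, where $p$ is a large prime, and suppose that $a$ is wanted. The user draws uniform $U,V\in\F_p$ and sends $(U+n-1,V)$ to Server $n$. With a uniform mask $S\in\F_p$, the answers are
\[
Y_n=X+(n-1)a,\qquad X=Ua+Vb+S.
\]
Each pair of received answers $\widetilde Y_n$ gives a candidate for $a$:
\[
a_{12}=\widetilde Y_2-\widetilde Y_1,\qquad a_{23}=\widetilde Y_3-\widetilde Y_2,\qquad a_{13}=(\widetilde Y_3-\widetilde Y_1)/2 .
\]
One of them is correct. If an answer was changed, the three are distinct, and a random choice succeeds with probability only $1/3$.

\subsubsection{Any $E$, with $\epsilon=1/2$}
The candidates satisfy $a_{12}+a_{23}=2a_{13}$. Represent the messages by elements of a set $\Lambda\subseteq\F_p$ with no nontrivial three-term arithmetic progression. At most two distinct candidates then lie in $\Lambda$, so the user succeeds with probability at least $1/2$. Behrend~\cite{Beh} constructed such sets with $|\Lambda|=p^{1-o(1)}$, so the rate tends to $1/3$. The masked symbol $X$ is left unrestricted, which keeps database-privacy perfect.

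\subsubsection{$E\le1$, with $\epsilon=0$}
The user sends each server an independent short key, and the server returns a short tag of each message under that key. The candidate $a_{mn}$ is kept only if it matches the tags from both Server $m$ and Server $n$. A false candidate is unlikely to match a tag whose key the adversary has not read, even if the adversary overwrites that tag. At most one key is read, so with high probability only $a$ survives.

\subsection{General parameters}\label{sec:gen}
Assume that $D=N-B-s>T$. The general scheme uses both devices of the example together.

\subsubsection{Encoding the messages}
For $\Omega\subseteq\F_p$ and a positive multiple $d$ of $|\Omega|$, let $\Lambda_d\subseteq\Omega^d$ be the set of row vectors in which all elements of $\Omega$ occur equally often. The usual bound on a type class~\cite{CT} gives
\begin{equation}\label{eq:type}
|\Lambda_d|\ge|\Omega|^d(d+1)^{-|\Omega|}.
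\end{equation}
The \emph{payload} of a matrix in $\F_p^{D\times d}$ consists of its last $D-T$ rows. The next lemma replaces the progression-free set. It places no condition on the first $T$ rows, which will be masked.

\begin{lemma}\label{lem:code}
For every $\delta\in(0,1)$ there are a prime $p$, a set $\Omega\subseteq\F_p$ with $|\Omega|\ge p^{1-\delta}$, and a matrix $\bG\in\F_p^{N\times D}$ whose square submatrices are all invertible, such that the following holds for every positive multiple $d$ of $|\Omega|$. Let $m\ge1$, and let $\bX^1,\dots,\bX^m\in\F_p^{D\times d}$ have pairwise distinct payloads with all payload rows in $\Lambda_d$. Let $\bY\in\F_p^{N\times d}$, and let $\cH_1,\dots,\cH_m\subseteq[1:N]$ satisfy $|\cH_j|\ge D$ and $\bG_{\cH_j}\bX^j=\bY_{\cH_j}$. Then
\begin{equation}\label{eq:pack}
\sum_{j=1}^m\big(|\cH_j|-D+1\big)\le\Big|\bigcup_{j=1}^m\cH_j\Big|-D+1 .
\end{equation}
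\end{lemma}

\begin{IEEEproof}
A violation of \eqref{eq:pack} will give a linear equation among payload rows. We use indeterminate coefficients, so that each such equation becomes a convex combination under a suitable real substitution.

\emph{Step 1: Dependent families.}
Let $\Xi$ be an $N\times D$ matrix of $\nu=ND$ distinct indeterminates, with columns $\xi_1,\dots,\xi_D$. Let $\cR$ be the ring of integer polynomials in these indeterminates, and let $\mathbb K$ be its field of fractions. For $r\in[T:D-1]$ and $|\cH|\ge D$, put
\[
V_r(\cH)=\{\omega\in\mathbb K^{1\times N}:\ \omega\text{ is supported on }\cH,\ \omega\xi_1=\dots=\omega\xi_r=0\}.
\]
This space has dimension $|\cH|-r$. Call an indexed family $(\cH_j)_{j\in J}$ \emph{$r$-dependent} if there are $\omega_j\in V_r(\cH_j)$, not all zero, with $\sum_j\omega_j=0$. For $r>T$, an $r$-dependent family is also $(r-1)$-dependent.

Suppose that the family is \emph{minimal} $r$-dependent, meaning that no proper subfamily is $r$-dependent. Fix such a relation and an index $j_0\in J$. The linear conditions on the $\omega_j$ involve only $\xi_1,\dots,\xi_r$. We may therefore take their entries to be integer polynomials in the entries of these $r$ columns. Clearly $|J|\ge2$. By minimality every $\omega_j$ is nonzero. The vectors $(\omega_j)_{j\ne j_0}$ are linearly independent, since a relation among them would make a proper subfamily $r$-dependent. In particular $|J|\le N+1$. Put
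\[
\alpha_j=\omega_j\xi_{r+1}\in\cR,\qquad\text{so that}\quad\sum_{j\in J}\alpha_j=0.
\]

We claim that some injective ring homomorphism $\psi:\cR\to\mathbb R$ satisfies
\begin{equation}\label{eq:psi}
\psi(\alpha_j)>0\quad\text{for all } j\in J\setminus\{j_0\}.
\end{equation}
Give $\xi_1,\dots,\xi_r$ real values at which some maximal minor of $(\omega_j)_{j\ne j_0}$ is nonzero. The equations $\omega_j\xi_{r+1}=1$ for $j\ne j_0$ can then be solved for $\xi_{r+1}$. Hence the open subset of $\mathbb R^\nu$ on which these $\alpha_j$ are all positive is nonempty. The zero sets of the countably many nonzero elements of $\cR$ have measure zero, so some point of this open set lies in none of them. Evaluation at that point is the required $\psi$.

\emph{Step 2: Choice of $p$, $\bG$ and $\Omega$.}
Up to reindexing there are finitely many minimal $r$-dependent families, over all $r\in[T:D-1]$. Fix the data of Step 1 for each. Choose an integer $c\ge1$ that bounds, for every such family, the degree of each $\alpha_j$ and the sum of the absolute values of all coefficients of all its $\alpha_j$.

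Let $h\ge2$ be an integer, and put $b=ch$ and $\mu=(h+c)^\nu$. Define two subsets of $\cR$:
\begin{itemize}
\item $\Gamma$ contains the polynomials of degree less than $h$ in each variable, with coefficients in $[0:h-1]$;
\item $\Gamma'$ contains the polynomials of degree less than $h+c$ in each variable, with coefficients of absolute value less than $b$.
\end{itemize}
Substitute $b^{(h+c)^{i-1}}$ for the $i$-th indeterminate, $i\in[1:\nu]$. This sends the monomials allowed in $\Gamma'$ to the distinct powers $b^0,\dots,b^{\mu-1}$. An element of $\Gamma'$ therefore becomes an integer of absolute value less than $b^\mu$. A nonzero element becomes a nonzero integer, because its lowest nonzero coefficient is not divisible by $b$.

By Bertrand's postulate, choose a prime $p$ with $b^\mu<p\le2b^\mu$. Let $\phi:\cR\to\F_p$ be this substitution followed by reduction modulo $p$. Then
\begin{equation}\label{eq:faithful}
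f\in\Gamma'\ \text{ and }\ \phi(f)=0\quad\Longrightarrow\quad f=0.
\end{equation}
Set $\bG=\phi(\Xi)$ and $\Omega=\phi(\Gamma)$. Every minor of $\Xi$ is a nonzero element of $\Gamma'$, so all square submatrices of $\bG$ are invertible. Differences of elements of $\Gamma$ lie in $\Gamma'$, so $\phi$ is injective on $\Gamma$. Hence
\[
\frac{\log|\Omega|}{\log p}\ge\frac{h^\nu\log h}{(h+c)^\nu\log(ch)+\log2},
\]
which tends to $1$ as $h\to\infty$. Fix $h$ so that it is at least $1-\delta$.

\emph{Step 3: Equality of one row.}
Let $\bX^j$, $\cH_j$ and $\bY$ be as in the lemma. Suppose that $(\cH_j)_{j\in J}$ is minimal $r$-dependent, and that the matrices $\bX^j$, $j\in J$, agree in all rows $i\ge r+2$. We show that they agree in row $r+1$. Since $\sum_j\omega_j=0$ and $\omega_j$ is supported on $\cH_j$,
\[
0=\sum_{j\in J}\phi(\omega_j)\bY=\sum_{j\in J}\phi(\omega_j)\bG\bX^j
=\sum_{i=1}^D\sum_{j\in J}\phi(\omega_j\xi_i)\bX^j_i=\sum_{j\in J}\phi(\alpha_j)\bX^j_{r+1}.
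\]
In the last step, the terms with $i\le r$ vanish by the definition of $V_r$. For $i\ge r+2$ the row $\bX_i^j$ does not depend on $j$, so the sum over $j$ vanishes.

Row $r+1$ belongs to the payload. Thus $\bX^j_{r+1}=\phi(x^j)$ for vectors $x^j\in\Gamma^d$ that are permutations of one another. By the choice of $c$, every entry of $\sum_j\alpha_jx^j$ lies in $\Gamma'$. So \eqref{eq:faithful} gives $\sum_j\alpha_jx^j=0$.

Take $\psi$ from \eqref{eq:psi}, and put $a_j=\psi(\alpha_j)$ and $y^j=\psi(x^j)\in\mathbb R^d$. The $y^j$ have equal Euclidean norms, $\sum_ja_j=0$ and $\sum_ja_jy^j=0$. Expanding the squares gives
\[
\sum_{j\in J}a_j\|y^j-y^{j_0}\|^2=0 .
\]
The term $j=j_0$ is zero and all other weights are positive, so all the $y^j$ are equal. As $\psi$ is injective, the $x^j$ are equal, and so are the rows $\bX^j_{r+1}$.

\emph{Step 4: Conclusion.}
Suppose that $(\cH_j)_{j\in[1:m]}$ is $(D-1)$-dependent. For $r=D-1,D-2,\dots,T$ in turn, pass to a minimal $r$-dependent subfamily of the current family and apply Step 3. At the end at least two matrices remain, and they agree in rows $T+1,\dots,D$. This contradicts the distinctness of the payloads. Therefore the sum of the spaces $V_{D-1}(\cH_j)$ is direct. It lies in $V_{D-1}(\bigcup_j\cH_j)$, and comparing dimensions gives \eqref{eq:pack}.
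\end{IEEEproof}

\subsubsection{Queries and answers}
Fix $\delta$, and take $p$, $\Omega$ and $\bG$ from Lemma~\ref{lem:code}. Let $u=\lceil\sqrt L\,\rceil$. After padding with zeros, regard a message $w$ as $(w^{(1)},\dots,w^{(u)})\in\F_{q^u}^u$, and write
\[
w(\lambda)=\sum_{i=1}^uw^{(i)}\lambda^i,\qquad\lambda\in\F_{q^u}.
\]
Let $d$ be the least positive multiple of $|\Omega|$ with $|\Lambda_d|^{D-T}\ge q^{L+Nu}$. Fix an injection $\iota$ from $\F_q^L\times\F_{q^u}^N$ to the set of $(D-T)\times d$ matrices with rows in $\Lambda_d$.

The common randomness consists of a mask $\bS\in\F_p^{T\times d}$ and pads $Z_j=(Z_{j,1},\dots,Z_{j,N})\in\F_{q^u}^N$ for $j\in[1:K]$, all independent and uniform. Each server computes $\bM^j=\iota(W_j,Z_j)$ and $\bM=[\bM^1;\dots;\bM^K]$. Let $\mathbf e^k$ be the $0$--$1$ matrix that selects the $k$-th block, so that $\mathbf e^k\bM=\bM^k$.

The user draws a matrix $\bU\in\F_p^{T\times K(D-T)}$ and keys $(\lambda_n,\sigma_n)\in\F_{q^u}^2$ for $n\in[1:N]$, all independent and uniform. The query to Server $n$ is
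\[
Q_n^{[k]}=\big(\bG_n[\bU;\mathbf e^k],\ \lambda_n,\ \sigma_n\big).
\]
The answer consists of one row and $K$ tags:
\begin{align*}
\bY_n&=\bG_n[\bU;\mathbf e^k]\,\bM+\bG_n[\bS;\mathbf 0]=\bG_n[\bU\bM+\bS;\ \bM^k],\\
\tau_{n,j}&=W_j(\lambda_n)+Z_{j,n}+\sigma_n,\qquad j\in[1:K].
\end{align*}

Any $T$ rows of the first $T$ columns of $\bG$ form an invertible matrix. So any $T$ queries are jointly uniform for every $k$, which gives \eqref{eq:up}.

For \eqref{eq:dp}, note that the answers are a function of $(\cQ,W_k,Z_k)$, the matrix $\bU\bM+\bS$, and the tags with $j\ne k$. Condition on $(\cQ,W_{[1:K]},Z_k)$. The tags with $j\ne k$ are jointly uniform, since each has its own pad. The matrix $\bU\bM+\bS$ is uniform even given all the pads. Thus the conditional law of the answers does not depend on $W_{\bar k}$. Since $W_{\bar k}$ is independent of $(\cQ,W_k,Z_k)$, \eqref{eq:dp} follows.

\subsubsection{Decoding}
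Let $\widetilde\bY_n$ and $\widetilde\tau_{n,j}$ be the received values. Consider a set $\cH$ of $N-B$ servers. Since $N-B\ge D$, the system $\bG_\cH\bX=\widetilde\bY_\cH$ has at most one solution. If it has one, with payload of the form $\iota(w,z)$, we say that $\cH$ \emph{proposes} $(w,z)$. We say that $\cH$ \emph{certifies} $w$ if, in addition,
\begin{equation}\label{eq:check}
\widetilde\tau_{n,k}=w(\lambda_n)+z_n+\sigma_n\qquad\text{for all } n\in\cH.
\end{equation}
The user outputs a uniformly random element of the set of certified messages. Any $N-B$ servers outside $\cB$ certify $W_k$, so this set always contains $W_k$.

\begin{lemma}\label{lem:tag}
Fix any messages, any value of the common randomness and any informed adversary. Except with probability at most $\zeta=N\binom NB uq^{-u}$, every set that certifies a message other than $W_k$ is contained in $\cE$.
\end{lemma}

\begin{IEEEproof}
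Fix $\cH$ and $n\in\cH$. We bound the probability that $n\notin\cE$ and $\cH$ certifies a false message. Condition on $\bU$, on the adversary's randomness and on all keys other than $(\lambda_n,\sigma_n)$. Until the adversary reads link $n$, its view does not depend on this key. So whether it ever reads link $n$ is now determined. If it does not, then $\cB$ and all written values are determined too. The rows of $\bY$ do not involve the keys, so $\widetilde\bY$ and the proposal of $\cH$ are also determined.

Suppose that $\cH$ proposes $(w,z)$ with $w\ne W_k$. If $n\in\cB$, the left side of \eqref{eq:check} is fixed and $\sigma_n$ is uniform, so equality has probability $q^{-u}$. If $n\notin\cB$, equality means
\[
W_k(\lambda_n)-w(\lambda_n)+Z_{k,n}-z_n=0 .
\]
The left side is a nonconstant polynomial in $\lambda_n$ of degree at most $u$, so this has probability at most $uq^{-u}$. A union bound over $\cH$ and $n$ completes the proof.
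\end{IEEEproof}

Suppose that the event of Lemma~\ref{lem:tag} holds and that $\ell$ distinct false messages are certified, by sets $\cH_1,\dots,\cH_\ell\subseteq\cE$. Let $\cH_0$ certify $W_k$. The corresponding $\ell+1$ payloads are distinct, and $|\cH_j|-D+1=s+1$ for each $j$. Apply Lemma~\ref{lem:code} to $\widetilde\bY$, first with all $\ell+1$ sets and then with $\cH_1,\dots,\cH_\ell$ only. This gives
\begin{align*}
(\ell+1)(s+1)&\le N-D+1=B+(s+1),\\
\ell(s+1)&\le E-D+1=E+B-N+(s+1).
\end{align*}
So $x=s+1$ satisfies the right side of \eqref{eq:s}, a contradiction. On this event at most $\ell$ messages are certified, and hence
\[
P_e\le1-\frac{1-\zeta}{\ell}\le\epsilon+\zeta,\qquad\text{where }\zeta\to0\text{ as }L\to\infty.
\]

Finally, $\Delta=N(d\log p+Ku)$ and $\log|\cS|=Td\log p+KNu$. By \eqref{eq:type} and the choice of $d$,
\[
d\log p\le\frac{(1+o(1))L}{(1-\delta)(D-T)}\qquad\text{as } L\to\infty\text{ with }\delta\text{ fixed}.
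\]
Also $u=o(L)$. Letting $\delta$ tend to zero slowly enough with $L$, we obtain $\liminf L/\Delta\ge\frac{D-T}{N}$ and $\limsup(\log|\cS|)/L\le\frac{T}{D-T}$. This proves achievability in Theorem~\ref{thm:main}.

\subsection{Without database-privacy}
The error bound above holds for every value of the common randomness. Setting $\bS$ and all pads to zero therefore gives the lower bound in Theorem~\ref{thm:pir}(b), with no common randomness.

For part (a), let $D\ge1$. We start from a $T$-private scheme without common randomness in which any $D$ of the $N$ answers determine $W_k$ with zero error, and each answer has length $\frac LD(1+\theta+\dots+\theta^{K-1})$. For $D>T$ this is the robust scheme of Sun and Jafar~\cite[Theorem 2]{SJrob}, taken over an extension of $\F_q$ and repeated so that $L\to\infty$. For $D\le T$, the servers send the whole dataset encoded by an $(N,D)$ MDS code.

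Now say that a set $\cH$ of $N-B$ servers proposes $w$ if some dataset with $k$-th message $w$ gives the received answers on $\cH$. Each $\cH$ proposes at most one message, and an uncorrupted $\cH$ proposes $W_k$. If $E+B\ge N$, every $\cH$ contains at least $N-2B=D$ uncorrupted answers, so only $W_k$ is proposed.

If $E+B<N$, add the keys and tags of Section~\ref{sec:gen} with all pads equal to zero, and apply the test \eqref{eq:check} with $z=0$. Lemma~\ref{lem:tag} holds with the same proof, since the proposals are again computed without the keys and tags. As $N-B>E$, no set $\cH$ lies in $\cE$. So $W_k$ is the only certified message with probability at least $1-\zeta$. The tags add $o(L)$ symbols, and the rate in part (a) is achieved.

\section{Converse}\label{sec:con}
For $\cI\subseteq[1:N]$, let $g_k(\cI)$ be the largest probability with which $W_k$ can be guessed from $\cQ$ and the uncorrupted answers $A_\cI^{[k]}$. We first show that $g_k(\cI)$ must stay away from zero whenever $|\cI|=D$. We then bound it from above using privacy.

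\begin{lemma}\label{lem:attack}
For every scheme, every $k$ and every $\cI$ with $|\cI|=D$, the error probability against link adversaries satisfies
\[
1-P_e\le\frac1{\ell+1}+\frac\ell2\,g_k(\cI).
\]
\end{lemma}

\begin{IEEEproof}
Put $x=N-B-D$, so that $0\le x\le s$. If $x=0$, the adversary replaces the $B$ answers outside $\cI$ by constants. Then $1-P_e\le g_k(\cI)$. This implies the claim, directly for $\ell\ge2$ and by $g_k(\cI)\le1$ for $\ell=1$.

Let $x\ge1$. By \eqref{eq:s}, we can split the $B+x$ servers outside $\cI$ into sets $\cP_0,\dots,\cP_\ell$ of size $x$ and a set $\mathcal Z$ of size $B-\ell x$. Write $\Theta=(W_{[1:K]},S)$. For $j\in[0:\ell]$, attack $j$ proceeds as follows.
\begin{enumerate}
\item Read the links in $\cI$ and in all $\cP_i$ with $i\ne j$. Their number is $D+\ell x=N-B+(\ell-1)x$, which is at most $E$ by \eqref{eq:s}.
\item For each $i\ne j$, independently draw $\Theta_i$ from the law of $\Theta$ conditioned on producing the observed answers to the observed queries on $\cI$.
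\item For $i\ne j$ and $n\in\cP_i$, replace the answer by $f_n(Q_n^{[k]},\Theta_i)$. Replace the answers in $\mathcal Z$ by constants that do not depend on $j$. This overwrites $B$ answers.
\end{enumerate}
In attack $j$, set $\Theta_j=\Theta$. Since $\Theta$ is independent of $\cQ$, the law used in step 2 is the conditional law of $\Theta$ given $(\cQ,A_\cI^{[k]})$. Given $(\cQ,A_\cI^{[k]})$, the variables $\Theta_0,\dots,\Theta_\ell$ are therefore independent with this law. In every attack the user receives $A_\cI^{[k]}$ on $\cI$, the answers generated by $\Theta_i$ on $\cP_i$ for each $i\in[0:\ell]$, and the constants on $\mathcal Z$. So the joint law of $\Theta_0,\dots,\Theta_\ell$ and the user's estimate $\widehat W$ does not depend on $j$.

Let $V_i$ be the $k$-th message in $\Theta_i$. Under attack $j$ the user is correct exactly when $\widehat W=V_j$. Since $m\le1+\binom m2$ for all integers $m\ge0$,
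\[
(\ell+1)(1-P_e)\le\sum_{j=0}^\ell\Pr(\widehat W=V_j)\le1+\sum_{i<j}\Pr(V_i=V_j)\le1+\binom{\ell+1}{2}g_k(\cI).
\]
The last step holds because, given $(\cQ,A_\cI^{[k]})$, two independent samples coincide with probability at most that of the most likely value.
\end{IEEEproof}

For the rest of this section, fix a sequence of schemes with $L\to\infty$ and $\limsup P_e\le\epsilon$. Lemma~\ref{lem:attack} gives
\begin{equation}\label{eq:eta}
g_k(\cI)\ge\eta-o(1)\qquad\text{for all $k$ and all $\cI$ with } |\cI|=D.
\end{equation}
Since $g_k(\varnothing)=q^{-L}$, no such sequence exists if $D=0$. If $\epsilon=0$, then $\eta=1$, and Fano's inequality gives
\begin{equation}\label{eq:fano}
H(W_k\mid A_\cI^{[k]},\cQ)=o(L).
\end{equation}

We use two further facts. First, because $\cQ$ is independent of $(W_{[1:K]},S)$, for every $\cT$,
\begin{equation}\label{eq:markov}
\cQ\ \text{ is conditionally independent of }\ (W_{[1:K]},S,A_\cT^{[k]})\ \text{ given }\ Q_\cT^{[k]}.
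\end{equation}
Second, by Han's inequality~\cite{CT}, for any random variables $(X_n)_{n\in\cI}$ and $V$ and any $1\le t\le|\cI|$, some $\cT\subseteq\cI$ of size $t$ satisfies
\begin{equation}\label{eq:han}
H(X_\cT\mid V)\ge\frac{t}{|\cI|}H(X_\cI\mid V).
\end{equation}

\subsection{With database-privacy}
Let $|\cT|\le T$, and choose $k'\ne k$. By \eqref{eq:dp} for $k'$, the message $W_k$ is independent of $(Q_\cT^{[k']},A_\cT^{[k']})$. By \eqref{eq:up}, it is then independent of $(Q_\cT^{[k]},A_\cT^{[k]})$. With \eqref{eq:markov}, this gives
\begin{equation}\label{eq:indep}
I(W_k;A_\cT^{[k]},\cQ)=0 .
\end{equation}

\begin{lemma}\label{lem:guess}
Assume \eqref{eq:up} and \eqref{eq:dp}. If $|\cI|\le T$, then $g_k(\cI)=q^{-L}$. If $|\cI|>T$, then
\[
g_k(\cI)\le\binom{|\cI|}{T}q^{-L}M^{1-T/|\cI|},\qquad\text{where } M=\min\Big\{\prod_{n\in\cI}|\cA_n|,\ q^L|\cS|\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
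The first claim is \eqref{eq:indep}. For the second, condition on a value of $\cQ$, and let $\Sigma$ be the support of $A_\cI^{[k]}$. By \eqref{eq:dp}, this support does not change when we also fix $W_{\bar k}$. The answers are then a function of $(W_k,S)$. Hence $|\Sigma|\le M$. Put $M'=M^{1-T/|\cI|}$.

Let $\Sigma'\subseteq\Sigma$ be nonempty. Apply \eqref{eq:han} to the uniform distribution on $\Sigma'$. It shows that the projection of $\Sigma'$ to some $T$-subset $\cT\subseteq\cI$ has at least $|\Sigma'|^{T/|\cI|}$ elements. So some value $y$ of that projection has a nonempty fiber $\{a\in\Sigma':a_\cT=y\}$ of size at most $M'$. Starting from $\Sigma'=\Sigma$, repeatedly remove such a fiber and label it $(\cT,y)$. No label occurs twice, because the whole fiber is removed. This partitions $\Sigma$ into parts $\Sigma(\cT,y)$ of size at most $M'$. Let $\Sigma(\cT,y)$ be empty for unused labels.

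Let $\varphi$ be any guessing rule. If $\varphi(A_\cI^{[k]})=W_k$, then $W_k\in\varphi(\Sigma(\cT,A_\cT^{[k]}))$ for some $\cT$. For a fixed $\cT$, this set has at most $M'$ elements and is independent of $W_k$ by \eqref{eq:indep}. It therefore contains $W_k$ with probability at most $M'q^{-L}$. Sum over $\cT$ and average over $\cQ$.
\end{IEEEproof}

Let $\cI$ consist of the $D$ servers with the smallest alphabets. By \eqref{eq:eta} and Lemma~\ref{lem:guess}, we must have $D>T$ and
\[
L\le\Big(1-\frac TD\Big)\min\Big\{\frac DN\Delta,\ L+\log|\cS|\Big\}+O(1).
\]
The two terms of the minimum give, respectively,
\[
\limsup\frac L\Delta\le\frac{D-T}{N},\qquad\liminf\frac{\log|\cS|}{L}\ge\frac{T}{D-T}.
\]
This is the converse of Theorem~\ref{thm:main} under the convention \eqref{eq:rate}.\footnote{The argument also gives a strong converse for the secret channel model of~\cite{WSS}, when those channels carry $o(L)$ symbols in total. Replace $B$ answers by constants and guess the secret symbols at random. This shows that $1-P_e\le q^{o(L)}g_k(\cI)$ for $|\cI|=N-B$, and Lemma~\ref{lem:guess} gives the same bounds with $D=N-B$.}

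Now let $\epsilon=0$ and use the entropy convention. We still have $D>T$. Let $\cI$ consist of the $D$ servers with the smallest $H(A_n^{[k]})$, and choose a $T$-subset $\cT\subseteq\cI$ by \eqref{eq:han} with $V=\cQ$. By \eqref{eq:fano} and \eqref{eq:indep},
\begin{align*}
L-o(L)&\le H(A_\cI^{[k]}\mid\cQ)-H(A_\cI^{[k]}\mid W_k,\cQ)\\
&\le H(A_\cI^{[k]}\mid\cQ)-H(A_\cT^{[k]}\mid\cQ)\le\Big(1-\frac TD\Big)H(A_\cI^{[k]}\mid\cQ).
\end{align*}
The last entropy is at most $\frac DN\sum_nH(A_n^{[k]})$. By \eqref{eq:dp} it also equals $H(A_\cI^{[k]}\mid W_{\bar k},\cQ)$, which is at most $L+H(S)$. The same two bounds follow, and Theorem~\ref{thm:main} is proved.

\subsection{Without database-privacy}
Assume $D\ge1$, and put $t=\min\{T,D\}$.

For Theorem~\ref{thm:pir}(a), let $\cI$ consist of the $D$ servers with the smallest $H(A_n^{[1]})$. We apply the recursion of~\cite{SJrob} to $F_k=H(A_\cI^{[k]}\mid W_{[1:k-1]},\cQ)$. For $k<K$ and a suitable $t$-subset $\cT\subseteq\cI$,
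\begin{align*}
F_k&\ge L-o(L)+H(A_\cT^{[k]}\mid W_{[1:k]},\cQ)\\
&=L-o(L)+H(A_\cT^{[k+1]}\mid W_{[1:k]},\cQ)\\
&\ge L-o(L)+\theta F_{k+1}.
\end{align*}
The first line uses \eqref{eq:fano}, the second uses \eqref{eq:up} and \eqref{eq:markov}, and the third is \eqref{eq:han}. Also $F_K\ge L-o(L)$. Hence
\[
(1+\theta+\dots+\theta^{K-1})L-o(L)\le F_1\le\frac DN\sum_{n=1}^NH(A_n^{[1]})\le\frac DN\Delta,
\]
which proves part (a) under both conventions.

For part (b), let $\cI$ consist of the $D$ servers with the smallest alphabets, and let $\cT$ consist of the $t$ largest among these. The answers in $\cI\setminus\cT$ have total length at most $\beta\Delta$, where $\beta=(D-T)^+/N$. By \eqref{eq:up}, \eqref{eq:markov} and the independence of the messages,
\[
\sum_{k=1}^KI(W_k;A_\cT^{[k]},\cQ)=\sum_{k=1}^KI(W_k;A_\cT^{[1]}\mid Q_\cT^{[1]})\le I(W_{[1:K]};A_\cT^{[1]}\mid Q_\cT^{[1]})\le\Delta .
\]
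Choose $k$ whose term is at most $\Delta/K$. Given $(A_\cT^{[k]},\cQ)$, run the best guessing rule for $\cI$ on all possible values of the answers in $\cI\setminus\cT$. This produces a list of at most $q^{\beta\Delta}$ messages, which contains $W_k$ with some probability $g\ge g_k(\cI)$. If $W_k$ were independent of $(A_\cT^{[k]},\cQ)$, that probability would be at most $q^{\beta\Delta-L}$. Data processing for relative entropy therefore gives $\Delta/K\ge g(L-\beta\Delta)-1$, and so
\[
L\le\beta\Delta+\frac{\Delta/K+1}{g_k(\cI)}.
\]
By \eqref{eq:eta}, this forces $\Delta\to\infty$ and $\limsup L/\Delta\le\beta+\frac1{\eta K}$. Theorem~\ref{thm:pir} is proved.

\section{Conclusion}
For one-round SPIR from replicated servers with fixed-length answers, we have determined the capacity and the required common randomness for all numbers of links read and overwritten, and for every error probability below one. An adversary with $E+B<N$ costs exactly $B$ answers. A stronger one costs $s$ more, and $s$ falls in steps from $B$ to $0$ as the tolerated error grows. Two questions remain open for $\epsilon>0$: the capacity with variable-length answers, and the exact capacity for finite $K$ without database-privacy.

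\end{document}
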